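# A Short Proof of the Convergence of Multi-Step Model-Agnostic Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Yang and Liang showed that model-agnostic meta-learning (MAML) with $N$ inner steps finds an approximate stationary point of a nonconvex meta objective, even when gradients are unbounded. We give a short, self-contained proof of their main theorem, with the same algorithm, assumptions and stepsize range, and with no loss in the explicit constants. The proof rests on two observations. The forward and backward passes form one chain of $2N$ small relative changes. Moreover, the smoothness of the meta objective and the bias of its gradient estimator are two cases of one perturbation inequality. The argument also reduces the bound on the squared bias by a factor of $N$, and it covers the finite-sum case in a few more lines.

## 1 Introduction

MAML (Finn et al., 2017) trains an initialization from which a few gradient steps adapt well to a new task. Its analysis is harder than that of stochastic gradient descent (SGD). The meta gradient contains a product of Hessian factors along the inner path, it need not be globally Lipschitz, and its natural estimator is biased.

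Fallah et al. (2020) handled one inner step. Ji, Yang and Liang (2022), cited below as JYL, handled any number of steps. Their main theorem concerns the resampling case, in which the inner steps use fresh data. Its proof uses four propositions, six auxiliary lemmas, a mean value theorem for vector-valued functions, and stepsize estimates imported from Fallah et al. Their finite-sum theorem needs two more propositions and four more lemmas. This paper shows that most of these ingredients can be removed.

### 1.1 Main Contributions

We prove the main theorem of JYL in a slightly stronger form (Theorem 4). The simplification has three sources.

- **One chain.** A single scalar recursion follows the gradient through the forward pass and back (Proposition 1). It replaces four lemmas, including the expansion of a matrix product and the mean value argument.
- **One perturbation bound.** Moving the initial point and adding inner noise are treated together (Proposition 2). This replaces the separate analyses of smoothness, path deviation and bias. No difference of matrix products is estimated.
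- **An elementary stepsize bound.** The mean of the estimated smoothness parameter is itself a valid smoothness parameter. A pointwise quadratic inequality then controls the random stepsize (Lemma 7).

As a by-product, the number of gradient computations per meta iteration needed for accuracy $\epsilon$ drops from $\mathcal O(N\epsilon^{-4})$ to $\mathcal O(\epsilon^{-4}+N\epsilon^{-2})$. The same tools give the finite-sum theorem, with a necessary correction to one constant.

### 1.2 Related Work

**Optimization theory for MAML.** The closest work is JYL, whose analysis also appears in the thesis of Ji (2021). We know of no other proof of their theorem. Our comparisons refer to the arXiv version. The constants and the comparison of stochastic with exact inner paths are theirs. The gradient-dependent smoothness parameter and the random stepsize come from Fallah et al. (2020). We also keep the outer scheme of these papers: a descent inequality, telescoping, and a final quadratic inequality.

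Other analyses treat different problems. Hu et al. (2020) and Wang et al. (2023) study the one-step objective. Fallah et al. (2021) change the objective so that an unbiased estimator exists, in a setting with bounded gradients. Chayti and Jaggi (2026) study a proximal formulation.

**Biased gradients and perturbed passes.** Ajalloeian and Stich (2020) analyze SGD with biased gradients. Liu et al. (2022) bound the multi-step bias in meta-reinforcement learning, and Kong et al. (2026) study perturbed forward and backward passes through general compositions. Our recursions are instances of the standard discrete Grönwall argument, combined with the orthogonality of martingale differences.

**Reciprocal moments.** Bounds on reciprocal moments in terms of the mean and variance are classical (Wooff, 1985), and Fallah et al. (2020) applied one to the MAML stepsize. Lemma 7 is a simple bound of this type. Its proof uses a quadratic majorant, as in the usual proof of Cantelli's inequality.

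## 2 Problem Setup

A task $i\sim p$ has an inner loss $f_i$ and an outer loss $h_i$ on $\mathbb R^d$. The exact inner path from $w$ is

$$\widetilde w_0=w,\qquad \widetilde w_{j+1}=\widetilde w_j-\alpha\nabla f_i(\widetilde w_j),\qquad 0\le j<N.$$

The meta objective is $\mathcal L(w)=\mathbb E_i\mathcal L_i(w)$, where $\mathcal L_i(w)=h_i(\widetilde w_N)$. For an arbitrary path $x=(x_0,\dots,x_N)$, define the backward pass

$$v_N(x)=\nabla h_i(x_N),\qquad v_j(x)=\big(I-\alpha\nabla^2f_i(x_j)\big)v_{j+1}(x). \tag{1}$$

We suppress the task index on paths and on $v_j$. The chain rule gives $\nabla\mathcal L_i(w)=v_0(\widetilde w)$.

At iteration $k$, MAML draws a batch $B_k$ of $B$ independent tasks and sets

$$w_{k+1}=w_k-\frac{\beta_k}{B}\sum_{i\in B_k}\widehat G_i(w_k),\qquad \beta_k=\frac1{C_\beta\widehat L_{w_k}}. \tag{2}$$

Here $C_\beta>0$, and $\widehat L_{w_k}$ is a smoothness estimate computed from a separate batch $B_k'$ of independent tasks. The output is $w_\zeta$, where $\zeta$ is independent and uniform on $\{0,\dots,K-1\}$.

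### 2.1 Resampling Case

Here $f_i=h_i=l_i$. A sample $\tau$ provides unbiased estimates $\nabla l_i(w;\tau)$ and $\nabla^2l_i(w;\tau)$. A batch in place of $\tau$ denotes an average over independent samples. The algorithm runs

$$x_0=w,\qquad x_{j+1}=x_j-\alpha\nabla l_i(x_j;S^i_j)$$

and forms

$$\widehat G_i(w)=\prod_{j=0}^{N-1}\big(I-\alpha\nabla^2l_i(x_j;D^i_j)\big)\,\nabla l_i(x_N;T^i). \tag{3}$$

The batches $S^i_j$, $D^i_j$ and $T^i$ have sizes $S$, $D$ and $T$, and each is drawn afresh.

### 2.2 Finite-Sum Case

Here $f_i$ and $h_i$ are the empirical losses on fixed training and test sets. The inner steps are exact, so $\widehat G_i(w)=\nabla\mathcal L_i(w)$.

## 3 Convergence of Multi-Step MAML in Resampling Case

We state the assumptions, explain how the known difficulties are handled, and then present the results. The proofs are in Section 5.

### 3.1 Basic Assumptions

The following are the assumptions of JYL, written so that the first two serve both cases. Matrices carry the spectral norm, and $\mathbb E_i$ is taken over $i\sim p$.

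**Assumption 1.** The gradients $\nabla f_i$ and $\nabla h_i$ are $L$-Lipschitz, and $\nabla^2f_i$ is $\rho$-Lipschitz, where $L,\rho>0$. Also $\Delta:=\mathcal L(w_0)-\inf\mathcal L<\infty$.

**Assumption 2.** For all $w$,

$$\mathbb E_i\|\nabla h_i(w)-\mathbb E_i\nabla h_i(w)\|^2\le\sigma^2,\qquad \|\nabla f_i(w)-\nabla h_i(w)\|\le b_i,$$

where $b=\mathbb E_ib_i$ and $\widetilde b=\mathbb E_ib_i^2$ are finite. In the resampling case $b_i=0$.

**Assumption 3** (resampling case only). For all $i$ and $w$,

$$\mathbb E_\tau\|\nabla l_i(w;\tau)-\nabla l_i(w)\|^2\le\sigma_g^2,\qquad \mathbb E_\tau\|\nabla^2l_i(w;\tau)-\nabla^2l_i(w)\|^2\le\sigma_H^2.$$

Throughout, $0<\alpha<(2^{1/(2N)}-1)/L$, and

$$q=1+\alpha L,\qquad Q=q^{2N}<2,\qquad \delta=2-Q,\qquad C_{\mathcal L}=\frac\rho Lq^{2N-1}(q^N-1).$$

This is the constant $C_{\mathcal L}$ of JYL, simplified using $\alpha=(q-1)/L$. At a given point $w$, write

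$$\gamma_i=\|\nabla h_i(w)\|+b_i,\qquad m=\big(\mathbb E_i\|\nabla h_i(w)\|^2\big)^{1/2},\qquad L_w=QL+C_{\mathcal L}\,\mathbb E_i\gamma_i.$$

### 3.2 Challenges of Analyzing Multi-Step MAML

JYL identify three difficulties: the meta gradient is nested, the Hessians are evaluated along a noisy path, and the factors in (3) are correlated through that path.

Working with the vectors in (1) addresses all three. Given the task and the path, the factors in (3) are independent, and their product has mean $v_0(x)$. The bias therefore compares $v_0$ on two nearby paths, which is also what smoothness does. In that comparison each Hessian error multiplies a vector from the exact path. That vector is deterministic, so no correlation has to be estimated.

### 3.3 Properties of Meta Gradient

The first proposition controls the exact backward pass.

**Proposition 1.** *Under Assumptions 1 and 2, for $0\le j\le N$,*

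$$\|v_j(\widetilde w)\|\le q^{2N-j}\gamma_i,\qquad m+b\le\frac{\|\nabla\mathcal L(w)\|+\sigma+b}{\delta}.$$

The second perturbs both the starting point and the steps.

**Proposition 2.** *Under Assumptions 1 and 2, fix a task $i$ and points $u,w$. Let*

$$x_0=u,\qquad x_{j+1}=x_j-\alpha\nabla f_i(x_j)+\nu_j,$$

*where, given $x_0,\dots,x_j$, the noise $\nu_j$ has mean zero and second moment at most $s^2$. Put $r=(\|u-w\|^2+Ns^2)^{1/2}$. Then, for $0\le j\le N$,*

$$\mathbb E\|x_j-\widetilde w_j\|^2\le q^{2j}r^2,\qquad \mathbb E\|v_0(x)-\nabla\mathcal L_i(w)\|\le(QL+C_{\mathcal L}\gamma_i)\,r.$$

Taking $s=0$ and averaging over tasks gives $\|\nabla\mathcal L(u)-\nabla\mathcal L(w)\|\le L_w\|u-w\|$ for all $u$. Integrating along the segment from $w$ to $u$ yields

$$\mathcal L(u)\le\mathcal L(w)+\langle\nabla\mathcal L(w),u-w\rangle+\frac{L_w}2\|u-w\|^2. \tag{4}$$

Taking $u=w$ instead controls the estimator.

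**Proposition 3.** *In the resampling case, under Assumptions 1–3, put $r=\alpha\sigma_g\sqrt{N/S}$ and $P=(q^2+\alpha^2\sigma_H^2/D)^N$. With expectations over the task and its data,*

$$\|\mathbb E\widehat G_i(w)-\nabla\mathcal L(w)\|\le L_wr,\qquad \mathbb E\|\widehat G_i(w)\|^2\le P\Big(\frac{\sigma_g^2}T+2QL^2r^2+2Qm^2\Big).$$

### 3.4 Main Convergence Result

We keep the constants of JYL so that the two theorems can be compared directly:

$$C_{\rm err_1}=Q\sigma_g,\qquad C_{\rm err_2}=\frac{Q^2\rho\sigma_g}{\delta L^2},\qquad \lambda=\frac35+\frac6{C_\beta},\qquad \chi=\frac{\delta QL}{C_{\mathcal L}}+\sigma,$$

$$C_{\rm squ_1}=3P\sigma_g^2,\qquad C_{\rm squ_2}=C_{\rm squ_1}\big((1+2\alpha Lq)^N-1\big)\frac{\alpha L}q,\qquad C_{\rm squ_3}=\frac{6PQ}{\delta^2},$$

$$\xi=\frac{2\lambda}{C_\beta L}\big(C_{\rm err_1}^2+C_{\rm err_2}^2\sigma^2\big),\qquad \phi=\frac2{C_\beta^2L}\Big(\frac{C_{\rm squ_1}}T+\frac{C_{\rm squ_2}}S+C_{\rm squ_3}\sigma^2\Big).$$

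**Theorem 4.** *Under Assumptions 1–3, run (2) with the estimator (3) and*

$$\widehat L_{w_k}=QL+\frac{C_{\mathcal L}}{|B_k'|}\sum_{i\in B_k'}\|\nabla l_i(w_k;D_L^i)\|,$$

*where the batches $D_L^i$ are fresh and*

$$|B_k'|>\frac{4C_{\mathcal L}^2\sigma^2}{3Q^2L^2},\qquad |D_L^i|>\frac{64C_{\mathcal L}^2\sigma_g^2}{Q^2L^2}.$$

*Define*

$$\kappa=\frac15-\frac{\lambda C_{\rm err_2}^2}{NS}-\frac{C_{\rm squ_3}}{C_\beta B}-\frac2{C_\beta},\qquad \theta=\frac{2\delta\kappa}{C_\beta C_{\mathcal L}}.$$

*If $\theta>0$, then*

$$\mathbb E\|\nabla\mathcal L(w_\zeta)\|\le\frac R2+\sqrt{\frac{\chi R}2},\qquad\text{where}\quad R=\frac1\theta\Big(\frac\Delta K+\frac\xi{NS}+\frac\phi B\Big).$$

The main theorem of JYL (their Section 3.4) has $S$ in place of both occurrences of $NS$, and its bound is $R+\sqrt{\chi R/2}$. Replacing $NS$ by $S$ can only decrease $\theta$ and, while $\theta$ stays positive, increase $R$. Hence Theorem 4 implies their theorem for every parameter choice they allow.

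Our proof also repairs two steps of the original argument. First, JYL reach $y^2/(\chi+y)\le R$ for $y=\mathbb E\|\nabla\mathcal L(w_\zeta)\|$. This gives $\sqrt{\chi R}$ rather than the stated $\sqrt{\chi R/2}$, and we gain the missing factor of two. Second, they apply a bias–variance identity to the spectral norm, for which it need not hold. We apply it only to vectors.

**Corollary 5.** *In Theorem 4, take $\alpha=1/(8NL)$ and $C_\beta=100$, and regard $L,\rho,\sigma,\sigma_g,\sigma_H,\Delta$ as constants. For $0<\epsilon\le1$, suitable batch sizes give $\mathbb E\|\nabla\mathcal L(w_\zeta)\|\le\epsilon$ after $\mathcal O(\epsilon^{-2})$ iterations. Each iteration uses $\mathcal O(\epsilon^{-4}+N\epsilon^{-2})$ gradient computations and $\mathcal O(N\epsilon^{-2})$ Hessian computations.*

## 4 Convergence of Multi-Step MAML in Finite-Sum Case

No further property of the meta gradient is needed. Following JYL, put

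$$C_b=\Big(\alpha\rho+\frac\rho Lq^{N-1}\Big)Q,\qquad A_{\rm squ_1}=\frac{4Q^2}{\delta^2},\qquad A_{\rm squ_2}=\frac{4Q^4}{\delta^2}(\sigma+b)^2+2Q^2(\sigma^2+\widetilde b).$$

Their statement prints $(1+\alpha)^{4N}$ for the last factor $Q^2$; we use the value in their proof.

**Theorem 6.** *Under Assumptions 1 and 2, run (2) with $\widehat G_i=\nabla\mathcal L_i$ and*

$$\widehat L_{w_k}=QL+C_bb+\frac{C_b}{|B_k'|}\sum_{i\in B_k'}\|\nabla h_i(w_k)\|,\qquad |B_k'|\ge\frac{2C_b^2\sigma^2}{(QL+C_bb)^2}.$$

*Define*

$$\xi'=\frac{\delta QL}{C_b}+\sigma+b,\qquad \theta'=\frac\delta{C_b}\Big(\frac1{C_\beta}-\frac{1+A_{\rm squ_1}/B}{C_\beta^2}\Big),\qquad \phi'=\frac{A_{\rm squ_2}}{LC_\beta^2}.$$

*If $\theta'>0$, then*

$$\mathbb E\|\nabla\mathcal L(w_\zeta)\|\le\frac{R'}2+\sqrt{\xi'R'+\frac{R'^2}4},\qquad\text{where}\quad R'=\frac1{\theta'}\Big(\frac\Delta K+\frac{\phi'}B\Big).$$

This is the theorem in Section 4.3 of JYL, except that they have $(\delta+q^{3N})b$ where $\xi'$ has $\sigma+b$. Our coefficient of $b$ is smaller. The term $\sigma$ is lost in a simplification in their proof, and Appendix B shows that it cannot be omitted. The dependence of the complexity on $\epsilon$ and $N$ is unaffected.

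## 5 Proofs of Main Results

### 5.1 Proofs for Section 3

#### Proof of Proposition 1

List the gradients of the forward pass, followed by the vectors of the backward pass:

$$(z_0,\dots,z_{2N})=\big(\nabla h_i(\widetilde w_0),\dots,\nabla h_i(\widetilde w_N),\ v_{N-1}(\widetilde w),\dots,v_0(\widetilde w)\big).$$

Every link of this chain satisfies

$$\|z_{t+1}-z_t\|\le\alpha L(\|z_t\|+b_i).$$

For $t<N$, this holds because the inner step has length at most $\alpha(\|z_t\|+b_i)$ and $\nabla h_i$ is $L$-Lipschitz. For $t\ge N$, it follows from (1) and $\|\nabla^2f_i\|\le L$.

Let $n_t=\gamma_i+\|z_t-z_0\|$. Then $\|z_t\|+b_i\le n_t$, so $n_{t+1}\le qn_t$ and $n_t\le q^t\gamma_i$. Taking $t=2N-j$ gives the first claim. Taking $t=2N$ gives $\|\nabla\mathcal L_i(w)-\nabla h_i(w)\|\le(Q-1)\gamma_i$. Since $\mathbb E_i\gamma_i\le m+b$,

$$m\le\|\mathbb E_i\nabla h_i(w)\|+\sigma\le\|\nabla\mathcal L(w)\|+(Q-1)(m+b)+\sigma.$$

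Adding $b$ to both sides and rearranging gives the second claim. ∎

#### Proof of Proposition 2

The map $z\mapsto z-\alpha\nabla f_i(z)$ is $q$-Lipschitz, and $\nu_j$ is conditionally centered. Hence

$$\mathbb E\|x_{j+1}-\widetilde w_{j+1}\|^2\le q^2\,\mathbb E\|x_j-\widetilde w_j\|^2+s^2.$$

By induction, $\mathbb E\|x_j-\widetilde w_j\|^2\le q^{2j}(\|u-w\|^2+js^2)\le q^{2j}r^2$.

Next, (1) gives

$$\begin{aligned}
v_j(x)-v_j(\widetilde w)={}&\big(I-\alpha\nabla^2f_i(x_j)\big)\big(v_{j+1}(x)-v_{j+1}(\widetilde w)\big)\\
&+\alpha\big(\nabla^2f_i(\widetilde w_j)-\nabla^2f_i(x_j)\big)v_{j+1}(\widetilde w).
\end{aligned}$$

Put $a_j=\mathbb E\|v_j(x)-v_j(\widetilde w)\|$. We have $\mathbb E\|x_j-\widetilde w_j\|\le q^jr$, and Proposition 1 gives $\|v_{j+1}(\widetilde w)\|\le q^{2N-j-1}\gamma_i$. Therefore

$$a_N\le Lq^Nr,\qquad a_j\le qa_{j+1}+\alpha\rho q^{2N-1}\gamma_ir.$$

Summing the geometric series,

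$$a_0\le QLr+\frac{q^N-1}{\alpha L}\,\alpha\rho q^{2N-1}\gamma_ir=(QL+C_{\mathcal L}\gamma_i)r.\qquad∎$$

The per-task bounds in these two proofs dominate $\nabla\mathcal L_i$ near $w$ by an integrable function of $i$. This justifies the identity $\nabla\mathcal L=\mathbb E_i\nabla\mathcal L_i$ used throughout.

#### Proof of Proposition 3

The inner SGD path satisfies the hypotheses of Proposition 2 with $u=w$ and $s^2=\alpha^2\sigma_g^2/S$. Given $i$ and $x$, the factors in (3) are independent and unbiased, so $\mathbb E[\widehat G_i(w)\mid i,x]=v_0(x)$. Averaging Proposition 2 over tasks gives the first claim.

Still given $i$ and $x$, the bias–variance identity gives, for any fixed vector $z$,

$$\mathbb E\big\|\big(I-\alpha\nabla^2l_i(x_j;D_j^i)\big)z\big\|^2\le\Big(q^2+\frac{\alpha^2\sigma_H^2}D\Big)\|z\|^2.$$

Applying this to the $N$ matrix factors in turn,

$$\mathbb E\big[\|\widehat G_i(w)\|^2\mid i,x\big]\le P\Big(\frac{\sigma_g^2}T+\|\nabla l_i(x_N)\|^2\Big).$$

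By Proposition 1, $\|\nabla l_i(x_N)\|\le q^N\gamma_i+L\|x_N-\widetilde w_N\|$. By Proposition 2, the mean square of this quantity is at most $2Qm^2+2QL^2r^2$. ∎

#### Proof of Theorem 4

In Steps 1–3, condition on $w_k=w$. Write $g=\nabla\mathcal L(w)$, $e=\mathbb E\widehat G_i(w)-g$ and $V=\mathbb E\|\widehat G_i(w)\|^2$. Proposition 1 gives $m\le(\sigma+\|g\|)/\delta$, and so

$$L_w\le M:=QL+\frac{C_{\mathcal L}}\delta(\sigma+\|g\|)=\frac{C_{\mathcal L}}\delta(\chi+\|g\|).$$

**Step 1: the stepsize.** Let $\mu=\mathbb E\widehat L_w$, and let $Y=\nabla l_i(w;D_L^i)$ with $i\sim p$. The condition on $|D_L^i|$ gives

$$C_{\mathcal L}^2\,\mathbb E\|Y-\nabla l_i(w)\|^2\le(QL/8)^2.$$

Jensen's inequality and the triangle inequality then give $L_w\le\mu\le L_w+QL/8\le\frac98M$. Since $\operatorname{Var}\|Y\|\le\mathbb E\|Y-\mathbb EY\|^2$, the condition on $|B_k'|$ gives

$$\operatorname{Var}\widehat L_w\le\frac{C_{\mathcal L}^2\sigma^2+(QL/8)^2}{|B_k'|}\le(QL)^2.$$

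As $\widehat L_w\ge QL$, Lemma 7 yields $\mathbb E\beta_k^2\le4/(C_\beta\mu)^2$. Jensen's inequality gives $\bar\beta:=\mathbb E\beta_k\ge1/(C_\beta\mu)$. Thus

$$\frac8{9C_\beta M}\le\bar\beta\le\frac1{C_\beta L},\qquad L_w\,\mathbb E\beta_k^2\le\frac{4\bar\beta}{C_\beta}. \tag{5}$$

**Step 2: Proposition 3 in the constants of the theorem.** Since $N\alpha L\le q^N-1<\frac12$, we have $r\le\sigma_g/(2L\sqrt{NS})$ and $C_{\mathcal L}\le Q^2\rho/(2L)$. Hence

$$\|e\|\le Mr\le\frac{C_{\rm err_1}+\frac12C_{\rm err_2}\sigma+\frac12C_{\rm err_2}\|g\|}{2\sqrt{NS}}.$$

By the Cauchy–Schwarz inequality,

$$\|e\|^2\le\frac3{8NS}\Big(C_{\rm err_1}^2+C_{\rm err_2}^2(\sigma^2+\|g\|^2)\Big). \tag{6}$$

Bernoulli's inequality gives $C_{\rm squ_2}/S\ge6PL^2r^2$. Also $Q<2$ and $m^2\le2(\sigma^2+\|g\|^2)/\delta^2$. Comparing term by term with Proposition 3,

$$V\le\frac{C_{\rm squ_1}}T+\frac{C_{\rm squ_2}}S+C_{\rm squ_3}(\sigma^2+\|g\|^2). \tag{7}$$

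**Step 3: descent.** The stepsize and the $B$ estimators in (2) are independent, so (4) gives

$$\begin{aligned}
\mathcal L(w)-\mathbb E\mathcal L(w_{k+1})
&\ge\bar\beta\langle g,g+e\rangle-\frac{L_w\,\mathbb E\beta_k^2}2\Big(\|g+e\|^2+\frac VB\Big)\\
&\overset{(i)}\ge\bar\beta\Big[\Big(\frac9{10}-\frac4{C_\beta}\Big)\|g\|^2-\Big(\frac52+\frac4{C_\beta}\Big)\|e\|^2-\frac{2V}{C_\beta B}\Big]\\
&\overset{(ii)}\ge\bar\beta\Big[\Big(\frac12+2\kappa\Big)\|g\|^2-C_\beta L\Big(\frac\xi{NS}+\frac\phi B\Big)\Big]\\
&\overset{(iii)}\ge\frac{2\theta\|g\|^2}{\chi+\|g\|}-\frac\xi{NS}-\frac\phi B.
\end{aligned}$$

The three marked steps are justified as follows.

- (i) uses (5), $|\langle g,e\rangle|\le\frac1{10}\|g\|^2+\frac52\|e\|^2$ and $\|g+e\|^2\le2\|g\|^2+2\|e\|^2$.
- (ii) uses (6), (7) and $\frac38\big(\frac52+\frac4{C_\beta}\big)\le2\lambda$.
- (iii) uses (5) and $\frac12+2\kappa\ge\frac92\kappa>0$, which holds because $0<\kappa\le\frac15$. The resulting coefficient of $\|g\|^2$ is $4\kappa/(C_\beta M)=2\theta/(\chi+\|g\|)$.

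**Step 4: telescoping.** Let $\psi(t)=t^2/(\chi+t)$. Taking full expectations and summing over $k<K$ gives $\mathbb E\psi(\|\nabla\mathcal L(w_\zeta)\|)\le R/2$. Since $\psi(t)\ge t-\chi$, the mean $y=\mathbb E\|\nabla\mathcal L(w_\zeta)\|$ is finite. Since $\psi$ is convex on $[0,\infty)$, we obtain $y^2\le\frac R2(\chi+y)$. Hence $y\le R/2+\sqrt{\chi R/2}$. ∎

#### Proof of Corollary 5

Take $T=1$ and $D=1+\lceil\sigma_H^2/L^2\rceil$. Then $\frac98\le q^N\le e^{1/8}$, which gives $\delta>\frac12$ and $\rho/(8L)\le C_{\mathcal L}\le\rho/L$. Also $P\le(1+2\alpha Lq)^N\le e^{9/32}$. It follows that $\chi,\xi,\phi$ and the required sizes of $B_k'$ and $D_L^i$ are bounded uniformly in $N$.

Once $B$ and $NS$ exceed a constant, $\kappa\ge\frac1{10}$, and so

$$R=\mathcal O\Big(\frac1K+\frac1{NS}+\frac1B\Big).$$

Choose $K=B=\lceil c\epsilon^{-2}\rceil$ and $S=\lceil B/N\rceil$ for a large constant $c$. Theorem 4 gives accuracy $\epsilon$. An iteration uses $B(NS+1)+\mathcal O(1)=\mathcal O(B^2+NB)$ gradients and $BND$ Hessians. ∎

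### 5.2 Proofs for Section 4

#### Proof of Theorem 6

Condition on $w_k=w$, and put $g=\nabla\mathcal L(w)$ and $\mu=\mathbb E\widehat L_w=QL+C_b\mathbb E_i\gamma_i$. Since $C_b\ge C_{\mathcal L}$, Proposition 1 gives

$$L\le L_w\le\mu\le\frac{C_b}\delta(\xi'+\|g\|).$$

It also gives

$$V:=\mathbb E_i\|\nabla\mathcal L_i(w)\|^2\le2Q^2(m^2+\widetilde b)\le A_{\rm squ_1}\|g\|^2+A_{\rm squ_2}.$$

We have $\widehat L_w\ge QL+C_bb$ and $\operatorname{Var}\widehat L_w\le C_b^2\sigma^2/|B_k'|\le\frac12(QL+C_bb)^2$. Lemma 7 therefore gives $\mathbb E\beta_k^2\le2/(C_\beta\mu)^2$, and Jensen's inequality gives $\mathbb E\beta_k\ge1/(C_\beta\mu)$. The estimator is unbiased, so (4) yields

$$\mathcal L(w)-\mathbb E\mathcal L(w_{k+1})\ge\frac{\|g\|^2}{C_\beta\mu}-\frac{\|g\|^2+V/B}{C_\beta^2\mu}\ge\frac{\theta'\|g\|^2}{\xi'+\|g\|}-\frac{\phi'}B.$$

As in Step 4, $y=\mathbb E\|\nabla\mathcal L(w_\zeta)\|$ satisfies $y^2\le R'(\xi'+y)$. Solving for $y$ gives the claim. ∎

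## 6 Conclusion and Future Work

Both convergence theorems follow from one chain estimate and one perturbation inequality. The bias of the MAML estimator is at most the local smoothness $L_w$ times the accumulated inner noise $\alpha\sigma_g\sqrt{N/S}$. Proposition 2 requires only that this noise be conditionally centered with bounded second moment, so it may also be useful for inner loops with compressed or randomized updates.

## Appendix A. Auxiliary Lemma

**Lemma 7.** *If a random variable $X\ge a>0$ has mean $\mu$ and finite variance, then*

$$\mathbb E\frac1{X^2}\le\frac4{3\mu^2}\Big(1+\frac{\operatorname{Var}X}{a^2}\Big).$$

*Proof.* Let $Z=(\mu-X)/a$. Then $\mu/X=1+(\mu-X)/X\le\max\{1,1+Z\}$. The quadratic $\frac43(1+Z+Z^2)$ exceeds $1$ by $\frac13(1+2Z)^2$, and it exceeds $(1+Z)^2$ by $\frac13(1-Z)^2$. It therefore dominates $\mu^2/X^2$. Take expectations and use $\mathbb EZ=0$. ∎

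## Appendix B. Example for the Finite-Sum Case

This example is not used in any proof. It shows that $\xi'$ in Theorem 6 must depend on $\sigma$.

Take $d=N=L=\rho=b_i=w_0=1$, $\alpha=\frac18$ and $C_\beta=2$. Use two equally likely tasks with $f_\pm(w)=h_\pm(w)=\frac12(w\pm\sigma)^2$. With $\eta=\frac{49}{64}$, we have $\nabla\mathcal L_\pm(w)=\eta(w\pm\sigma)$, $\nabla\mathcal L(w)=\eta w$ and $\Delta=\eta/2$.

Fix $K$, and let $\sigma\to\infty$ with $B\ge\sigma^4$. Whenever $|w_k|\le2$, we have $\widehat L_{w_k}\ge C_b(\sigma-2)$, and hence

$$\mathbb E\big[\,|w_{k+1}-w_k|\;\big|\;w_k\big]\le\frac{2+\sigma/\sqrt B}{2C_b(\sigma-2)}\longrightarrow0.$$

By induction, $w_k\to1$ in probability for each $k<K$. Thus $\liminf\mathbb E|\nabla\mathcal L(w_\zeta)|\ge\eta$.

On the other hand, $\phi'/B\to0$ and $\theta'\to\delta/(4C_b)$, so $R'\to2C_b\eta/(\delta K)$. If $\xi'$ did not depend on $\sigma$, the bound in Theorem 6 would tend to a limit of order $K^{-1/2}$. For large $K$ this is less than $\eta$, a contradiction.

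## References

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

E. M. Chayti and M. Jaggi. A new first-order meta-learning algorithm with convergence guarantees. *Transactions on Machine Learning Research*, 2026. arXiv:2409.03682.

A. Fallah, K. Georgiev, A. Mokhtari and A. Ozdaglar. On the convergence theory of debiased model-agnostic meta-reinforcement learning. *NeurIPS*, 2021. arXiv:2002.05135.

A. Fallah, A. Mokhtari and A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. *AISTATS*, 2020. arXiv:1908.10400.

C. Finn, P. Abbeel and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

Y. Hu, S. Zhang, X. Chen and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. arXiv:2002.10790, 2020.

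K. Ji. *Bilevel Optimization for Machine Learning: Algorithm Design and Convergence Analysis*. PhD thesis, 2021. arXiv:2108.00330.

K. Ji, J. Yang and Y. Liang. Theoretical convergence of multi-step model-agnostic meta-learning. *Journal of Machine Learning Research*, 23(29):1–41, 2022. arXiv:2002.07836.

B. Kong, H. Zhang and K. Yuan. On the convergence of stochastic gradient descent with perturbed forward-backward passes. arXiv:2602.20646, 2026.

B. Liu, X. Feng et al. A theoretical understanding of gradient bias in meta-reinforcement learning. *NeurIPS*, 2022. arXiv:2112.15400.

B. Wang, Z. Yuan, Y. Ying and T. Yang. Memory-based optimization methods for model-agnostic meta-learning and personalized federated learning. *Journal of Machine Learning Research*, 24:1–46, 2023. arXiv:2106.04911.

D. A. Wooff. Bounds on reciprocal moments with applications and developments in Stein estimation and post-stratification. *Journal of the Royal Statistical Society, Series B*, 47(2):362–371, 1985.
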